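# Loop Corrections to All Orders for the Paramagnetic Spin Glass on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loop corrections to the Bethe approximation for the Ising spin glass on an Erdős–Rényi graph with $N$ vertices and mean degree $\gamma$. The field is zero, and the couplings are symmetric with all exponential moments finite. Put $\tau=1-\gamma\,\mathbb E\tanh^2\beta J$. We truncate the linked-cluster expansion of the sign-averaged log-partition function at $\ell$ loops. For bounded $\beta$ and $N\tau^3\ge1$, we prove that the mean absolute error is $O((N\tau^3)^{-\ell})$.

Consequently the quenched free energy has an expansion to all orders in $1/N$ throughout the paramagnetic phase, uniformly up to the critical window. This extends the first-order calculation of Montanari and Rizzo. We give the next correction explicitly.

## 1 Introduction

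The Bethe approximation is exact on trees, and it is natural to order its corrections by the number of loops. Montanari and Rizzo [1] introduced a recursive scheme of this kind. They showed that $\ell$ rounds of corrections give the exact answer on graphs with at most $\ell$ independent loops. This says nothing directly about a supercritical sparse random graph, whose number of independent loops is proportional to its size $N$. They nevertheless recovered the replica prediction for the $1/N$ correction to the free energy of the Viana–Bray spin glass [2], and suggested that higher loop orders give higher powers of $1/N$. Numerical support was found in [3].

Rigorous results for this model concern the first correction. Guerra and Toninelli [4] treated a Poissonian version with bounded couplings. At fixed temperature in the paramagnetic phase, they proved that the Bethe free energy density has error $O(1/N)$, and they found the limit law of the rescaled error. Related limit laws appear in [5, 6], and a non-rigorous $1/N$ correction in a field appears in [7]. We know of no proof of any further order.

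More is known for the fully connected Sherrington–Kirkpatrick (SK) model. Higher-order overlap expansions at fixed temperature are given in [8, 9]. The series in $1/(N\tau^3)$ was studied with replicas in [10], and the critical region is treated rigorously in [11–13]. Another line of work approximates the partition function of a given instance, through loop series [14, 15] or through algorithms valid up to the spin glass threshold [16, 17]. In particular, [16] truncates the graph expansion of the SK partition function by its number of branching vertices.

We consider the Hamiltonian
$$E(\sigma)=-\sum_{(ij)\in G}J_{ij}\sigma_i\sigma_j ,$$
where $G$ contains each pair from $\{1,\dots,N\}$ independently with probability $p=\gamma/N\le1$. The couplings are i.i.d. and symmetric, with $\mathbb E\,e^{u|J|}<\infty$ for every $u$. This includes bounded and Gaussian couplings. Write $t_e=\tanh\beta J_e=\varepsilon_ew_e$, with strengths $w_e\in[0,1)$ and independent uniform signs $\varepsilon_e$. Set
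$$\mu_j=\mathbb E\,t^j,\qquad \lambda=\gamma\mu_2,\qquad \tau=1-\lambda .$$
The paramagnetic phase is $\tau>0$. With $\mathrm{Av}$ denoting a uniform average over spins,
$$Z=2^N\,\hat Z(G)\prod_{e\in G}\cosh\beta J_e,\qquad \hat Z(G)=\mathrm{Av}_\sigma\prod_{(ij)\in G}(1+t_{ij}\sigma_i\sigma_j).$$
The paramagnetic Bethe approximation replaces $\hat Z$ by $1$.

Let $\Phi(G)=\mathbb E_\varepsilon\log\hat Z(G)$, where only the signs are averaged. We identify subgraphs with edge sets and write $c(H)$ for the number of independent loops of $H$. The weights of the classical linked-cluster expansion (see [18] for spin glasses) are
$$W(H)=\sum_{F\subseteq H}(-1)^{|H\setminus F|}\Phi(F),\qquad\text{so that}\qquad \Phi(G)=\sum_{H\subseteq G}W(H).\tag{1}$$
The *$\ell$-loop approximation* is
$$\Phi_\ell(G)=\sum_{H\subseteq G,\ c(H)\le\ell}W(H).$$
Any approximation to $\Phi$ that is exact on graphs with at most $\ell$ loops has these same weights for $c(H)\le\ell$. Thus $\Phi_\ell$ is the part common to all schemes with the exactness property of [1].

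**Theorem 1.** *Fix $\gamma$, the law of $J$, a number $\beta_0<\infty$ and an integer $\ell\ge1$. There is a constant $K$ such that, whenever $0\le\beta\le\beta_0$ and $N\tau^3\ge1$,*
$$\mathbb E\,|\Phi(G)-\Phi_\ell(G)|\le K\,(N\tau^3)^{-\ell}.$$

**Theorem 2.** *Under the same assumptions,*
$$\Big|\,\mathbb E\log Z-N\log2-\frac{\gamma(N-1)}2\,\mathbb E\log\cosh\beta J-\sum_{k=0}^{\ell-1}\frac{\varphi_k}{N^k}\Big|\le K\,(N\tau^3)^{-\ell}.\tag{2}$$
*The coefficient $\varphi_k$ does not depend on $N$. It is the absolutely convergent sum (20) over graphs with at most $k+1$ loops. If $\tau$ vanishes at a finite $\beta_c$, then for $k\ge1$*
$$\varphi_k=\kappa_k\,\tau^{-3k}+O(\tau^{1-3k})\qquad\text{as }\beta\uparrow\beta_c .\tag{3}$$
*The numbers $\kappa_k$ depend neither on $\gamma$ nor on the law of $J$. The first two are $\kappa_1=1/6$ and $\kappa_2=-2/3$.*

At fixed temperature with $\tau>0$, the $\ell$-loop approximation therefore gives the free energy density up to $O(N^{-\ell-1})$. The proofs do not use the results cited above.

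Section 2 expresses $\Phi-\Phi_\ell$ through cavity correlations on an arbitrary graph. Section 3 estimates these correlations on random graphs and proves both theorems.

## 2 The general approach

In this Section the graph and the strengths are arbitrary. Suppose that $H$ is a union of two nonempty graphs sharing at most one vertex. By spin-flip symmetry $\hat Z$ factorizes over the two parts, for every subgraph of $H$. Hence $W(H)=0$. The weights of a single edge and of the empty graph vanish too. Only 2-connected graphs with at least three vertices remain, and we call them *diagrams*. In particular, $\Phi_\ell$ is exact whenever every block of $G$ has at most $\ell$ loops.

### 2.1 An exact formula for the error

We explore a diagram $H$ by enlarging a cavity one vertex at a time. The *root* is the largest vertex $n$ of $H$. A *state* is a triple $S=(n,U,F)$, where $U$ is the set of *closed* vertices and $F$ is the set of edges of $H$ meeting $U$. The other vertices of $F$ are *open*. An open vertex of degree one in $F$ is a *leg*.

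The first step closes the root. Each later step closes an open vertex, and so reveals $a$ edges to new vertices and $b$ edges to other open vertices. Put $\iota=1$ if the vertex being closed is a leg, and $\iota=0$ otherwise. A step is *plain* if $(\iota,a,b)=(1,1,0)$. All other steps, including the first, are *marked*.

After a plain step we close the vertex just discovered. After a marked step we close the smallest open vertex. When no open vertex is left, $F=H$.

For a state with $k$ legs, define
$$\chi=|F|-|V(F)|\ge-1,\qquad \omega=\chi+k/2 .$$
The first step discovers $a\ge2$ vertices and gives $\omega=a/2-1\ge0$. Plain steps change neither $k$ nor $\omega$.

In a later marked step, $a+2b\ge2\iota$, because $H$ has minimum degree at least two. The increments satisfy $\Delta k\ge a-b-\iota$ and $\Delta\omega=b+\Delta k/2$. Therefore
$$\Delta\omega\ge\frac{a+b-\iota}2\ge\frac a4,\qquad 3\Delta\omega-\frac{\Delta k}2\ge a+2b-\iota\ge\iota .$$
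In particular, $\omega$ never decreases. Let $\nu$ count the marked steps that have closed a leg. Summing over steps gives
$$\#\{\text{vertices discovered in marked steps}\}\le4\omega+2,\qquad \nu+k/2\le3\omega+1 .\tag{4}$$

The final value of $\omega$ is $c(H)-1$. So $c(H)>\ell$ exactly when the exploration reaches $\omega\ge\ell$. Stop it at the first such state. Let $\mathcal S_\ell$ be the set of stopping states obtained from all diagrams on $\{1,\dots,N\}$.

The exploration examines only edges at closed vertices. Hence a diagram stops at $S=(n,U,F)\in\mathcal S_\ell$ if and only if its vertices are at most $n$ and its edges meeting $U$ are exactly $F$. Let $G_S$ be the cavity graph induced by $G$ on $\{1,\dots,n\}\setminus U$. Then
$$\Phi(G)-\Phi_\ell(G)=\sum_{S\in\mathcal S_\ell}D(S),\qquad D(S)=\mathbf 1_{F\subseteq G}\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,\Phi(G_S\cup F').\tag{5}$$
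Indeed, by (1), the alternating sum equals the sum of $W(H)$ over $F\subseteq H\subseteq G_S\cup F$.

### 2.2 Bounds in terms of cavity correlations

Fix $S\in\mathcal S_\ell$. The vertices closed in a maximal run of plain steps form the interior of a path of $F$, and they have degree two. Replace each such path by one *long edge*, whose strength is the product of the strengths along the path. Call the resulting graph $\bar F$.

Select some of the legs. Let $M\subseteq\bar F$ consist of the long edges, the edges of the selected legs, and one edge at the root. Write $\langle\cdot\rangle$ for the Boltzmann average on $G_S$, and put $\sigma_A=\prod_{i\in A}\sigma_i$ and $C_A=\langle\sigma_A\rangle$.

**Lemma 1.** *If $|M|\le m$, there is a constant $K$ depending only on $m$ such that*
$$|D(S)|\le\mathbf 1_{F\subseteq G}\prod_{e\in M}w_e^2\ \prod_{e\in\bar F}\frac K{(1-w_e)^K}\ \sum_{(A_1,\dots,A_q)}\mathbb E_\varepsilon\prod_{\alpha=1}^q|C_{A_\alpha}| .\tag{6}$$
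*The sum runs over lists of $q\le2m$ sets of open vertices in which every selected leg belongs to at least two sets. There are at most $K^{|\bar F|}$ such lists.*

*Proof.* Define
$$Z_S(t)=\Big\langle\mathrm{Av}\prod_{(ij)\in\bar F}(1+t_{ij}\sigma_i\sigma_j)\Big\rangle ,$$
where $\mathrm{Av}$ acts on the closed spins. Summing out the interiors of the paths gives $\hat Z(G_S\cup F')=\hat Z(G_S)Z_S(t)$. Here $t_e$ is the product of the $t$'s along the path or edge represented by $e$ if that lies entirely in $F'$, and $t_e=0$ otherwise. Thus, when $F\subseteq G$,
$$D(S)=\mathbb E_\varepsilon\Big(\prod_{e\in\bar F}\delta_e\Big)\log Z_S,\qquad \delta_eg=\tfrac12\big[g(w_e)+g(-w_e)\big]-g(0),$$
where $\delta_e$ acts on the variable $t_e$. For $e\in M$ we use $|\delta_eg|\le w_e^2\sup|g''|$. For the other edges we use $|\delta_eg|\le2\sup|g|$. It remains to bound $(\prod_{e\in M}\partial_e^2)\log Z_S$ on the box $|t_e|\le w_e$.

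The function $Z_S$ is affine in each variable. This derivative is therefore a linear combination, depending only on $|M|$, of products
$$\prod_{\alpha=1}^q\frac{\partial_{M_\alpha}Z_S}{Z_S},$$
where the nonempty sets $M_\alpha\subseteq M$ cover each edge of $M$ exactly twice.

Each denominator is at least $\prod_e(1-w_e)$. Each numerator expands into at most $2^{|\bar F|}$ correlations $C_A$ of open spins, with coefficients of modulus at most one. Every such $A$ contains the legs whose edges are in $M_\alpha$. This proves (6). The number of lists is as stated because there are at most $|\bar F|$ open vertices. ∎

To sum over the positions of the legs, take independent replicas $\sigma^1,\sigma^2,\dots$ and define the overlaps
$$Q_T=\sum_i\prod_{a\in T}\sigma_i^a,\qquad Q=Q_{12}.$$
For every fixed set $B$,
$$\sum_{i_1,\dots,i_h}\langle\sigma_B\,\sigma_{i_1}\cdots\sigma_{i_h}\rangle^2=\langle\sigma_B^1\sigma_B^2\,Q^h\rangle\le\langle|Q|^h\rangle .\tag{7}$$

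**Lemma 2.** *Suppose that $A_1,\dots,A_q$ consist of fixed sites and of variables from $i_1,\dots,i_k$. Suppose that each variable occurs in at least two of them. Then*
$$\sum_{i_1,\dots,i_k}\prod_\alpha|C_{A_\alpha}|\le\langle|Q|^k\rangle .$$

*Proof.* Assign each variable $i$ to the first two factors containing it, and let $\alpha(i)$ be the index of the second. Let $B_\alpha$ be the set of variables assigned to factor $\alpha$. Then $\sum_\alpha|B_\alpha|=2k$.

Sum the variables in decreasing order of $\alpha(i)$. At each stage, factor $\alpha$ is represented by its Euclidean norm in those variables of $B_\alpha$ that have been summed. Once none of $B_\alpha$ remains, (7) lets us replace that factor by the constant $\langle|Q|^{|B_\alpha|}\rangle^{1/2}$.

Consider the next variable $i$. A factor that contains $i$, but to which $i$ is not assigned, has index $\alpha>\alpha(i)$. Every $j\in B_\alpha$ satisfies $\alpha(j)\ge\alpha$, so this factor is already a constant. Thus only the two assigned factors depend on $i$, and Cauchy–Schwarz performs the sum. We end with $\prod_\alpha\langle|Q|^{|B_\alpha|}\rangle^{1/2}$, which is at most $\langle|Q|^k\rangle$ by Jensen's inequality. ∎

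## 3 Application to random graphs

From now on $\beta\le\beta_0$ and $N\tau^3\ge1$. Constants $K$ may change from line to line. They depend on $\gamma$, the law of $J$, $\beta_0$ and fixed orders such as $\ell$, but not on $N$ or $\beta$.

Two facts will be used repeatedly. All moments of $(1-|t|)^{-1}\le e^{2\beta|J|}$ are bounded. Also, $\gamma\mu_4$ is bounded away from $1$, because it is continuous and less than $1$ on the compact set $\{\beta\in[0,\beta_0]:\lambda\le1\}$.

### 3.1 Cavity correlations up to the critical window

Let $G_n$ be the graph induced on $\{1,\dots,n\}$, with reduced partition function $\hat Z_n$ and Boltzmann average $\langle\cdot\rangle_n$. Put
$$x=p\mu_2=\lambda/N,\qquad \tau_n=1-nx\ge\max(\tau,\,1-n/N).$$

**Proposition.** *For each fixed integer $k\ge0$ and all $n\le N$,*
$$\mathbb E\langle|Q|^k\rangle_n\le K\,(N/\tau_n)^{k/2}.\tag{8}$$

The proof adapts three known ideas: the quadratic coupling of replicas [4], the favourable sign of the cubic cavity term in the near-critical SK model [11], and the martingale treatment of the partition function [19]. We first weight the disorder by a small power of $\hat Z_n$ and then remove the weight. We may assume that $N$ is large and that $k\ge2$ is even.

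**A rough bound.** Set $s=N^{-1/12}$ and
$$\|g\|_{n,k}=\big(\mathbb E\,\hat Z_n^s\langle|g|^k\rangle_n\big)^{1/k}.$$
Since $\mathbb E\hat Z_n=1$, these are the $L^k$ norms of a measure of mass at most one. With $\eta_i=\sigma_i^1\sigma_i^2$,
$$\mathbb E\,\hat Z_n^2\big\langle e^{\tau Q^2/(4N)}\big\rangle_n=\mathrm{Av}_\eta\,e^{\tau Q^2/(4N)}\prod_{i<j}(1+x\eta_i\eta_j)\le\mathrm{Av}_\eta\,e^{(x+\tau/(2N))Q^2/2}\le\sqrt{2/\tau}.$$
The last step uses $\mathrm{Av}\,e^{uQ^2/2}\le(1-nu)^{-1/2}$, which follows from Gaussian linearization and $\cosh z\le e^{z^2/2}$.

Let $P=\langle\mathbf 1\{|Q|>N^{3/4}\}\rangle_n$. Since $\tau\sqrt N\ge N^{1/6}$,
$$\mathbb E\,\hat Z_n^sP\le\big(\mathbb E\,\hat Z_n^2P\big)^{s/2}\le Ke^{-N^{1/12}/8}.$$
Below, $T$ always denotes a nonempty set of replicas of even size, and sums over $T$ involve at most six replicas. We have
$$\langle Q_T^k\rangle=\sum_{i_1,\dots,i_k}\langle\sigma_{i_1}\cdots\sigma_{i_k}\rangle^{|T|}\le\langle Q^k\rangle .$$
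Hence, for every fixed $k$,
$$\|Q_T\|_{n,k}\le KN^{3/4}.\tag{9}$$

**Adding one spin.** Add vertex $n$ to $G_{n-1}$. Let $\partial$ be its set of neighbours, and let $t_j=t_{nj}$ for $j\in\partial$ and $t_j=0$ otherwise. Write $\mathbb E_t$ for the average over these edges and $t_A=\prod_{j\in A}t_j$. In this step, $\langle\cdot\rangle$, $C_A$ and $Q_T$ refer to $G_{n-1}$. Define
$$g_+=\sum_{|A|\text{ even}}t_A\sigma_A,\qquad g_-=\sum_{|A|\text{ odd}}t_A\sigma_A,\qquad\rho=\prod_{j\in\partial}\frac2{1-|t_j|}.$$
Then $\rho^{-1}\le g_+\le\rho$ and $|g_-|\le\rho$. Also $\hat Z_n/\hat Z_{n-1}=\langle g_+\rangle=:1+\Delta$.

For each fixed $b$, independence gives
$$\mathbb E_t\big[\rho^b\,\mathbf 1\{A\subseteq\partial\}\big]\le K(K/N)^{|A|}.\tag{10}$$
Average over the signs, and use (7), (10) and $|Q|\le N$. This gives
$$\mathbb E_t\Delta=0,\qquad\mathbb E_t[\rho^b\Delta^2]\le K\sum_{h\ge2}\frac{(K/N)^h}{h!}\langle|Q|^h\rangle\le\frac{K\langle Q^2\rangle}{N^2}.\tag{11}$$

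For $r\in\{2,4\}$ let $f=Q_{1\dots r}^{\,k-1}$ and $Y=\langle f\prod_{a\le r}g_-(\sigma^a)\rangle$. Then
$$\mathbb E_t\,\hat Z_n^s\langle\sigma_n^1\cdots\sigma_n^rf\rangle_n=\hat Z_{n-1}^s\,I_r,\qquad I_r=\mathbb E_t\big[Y(1+\Delta)^{s-r}\big].$$
By Taylor's formula,
$$I_r\le\mathbb E_tY-(r-s)\,\mathbb E_t[Y\Delta]+K\,\mathbb E_t\big[|Y|\rho^6\Delta^2\big].\tag{12}$$

For $q\le5$ and signs $\xi^1,\dots,\xi^q$, with $\xi^T=\prod_{a\in T}\xi^a$, we have
$$\mathbb E_t\prod_{j<n}\prod_{a\le q}(1+t_j\xi^a\sigma_j^a)=\exp\Big\{\sum_{T\subseteq\{1,\dots,q\}}p\mu_{|T|}\,\xi^TQ_T\Big\}+O(1/N),\tag{13}$$
and the exponent is bounded. Multiply by $f\,\xi^1\cdots\xi^r$ and average over $\xi$ and the replicas. For $q=r$ this computes $\mathbb E_tY$, and for $q=r+1$ it computes $\mathbb E_t[Y(1+\Delta)]$.

When $r=4$, expand the exponential to first order. The linear terms for $q=4$ and $q=5$ agree, so they cancel in $\mathbb E_t[Y\Delta]$. Bound the last term of (12) using $|Y|\le\rho^4\langle|f|\rangle$ and (11). The result is
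$$I_4\le p\mu_4\langle Q_{1234}^k\rangle+K\Big\langle|f|\Big(N^{-1}+N^{-2}\sum_TQ_T^2\Big)\Big\rangle .\tag{14}$$

When $r=2$, expand to second order. With $R=\langle|f|(N^{-1}+N^{-3}\sum_T|Q_T|^3)\rangle$, we get
$$\mathbb E_tY=x\langle Q^k\rangle+O(R),\qquad\mathbb E_t[Y\Delta]=x^2\langle fQ_{13}Q_{23}\rangle+O(R).$$
Now $f=\psi(\sigma^1)\cdot\psi(\sigma^2)$, where $\psi(\sigma)=\sigma^{\otimes(k-1)}$. For fixed $\sigma^3$, the average of $fQ_{13}Q_{23}$ is therefore a squared norm. Its contribution to (12) is nonpositive and can be dropped.

For the last term of (12), put $v_A=\langle\psi\,\sigma_A\rangle$. Then $Y=|\sum_{|A|\text{ odd}}t_Av_A|^2$. Apply Cauchy–Schwarz to $Y$ and to $\Delta^2$, each a squared sum of at most $\rho$ nonzero terms. By (10),
$$\mathbb E_t[Y\rho^6\Delta^2]\le K\sum_{|A|\text{ odd}}\ \sum_{|B|\text{ even},\,B\ne\emptyset}(K/N)^{|A\cup B|}\,|v_A|^2C_B^2 .$$
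The terms with $|A\cup B|=2$ contribute at most
$$KN^{-2}\sum_{i,j}|v_{\{i\}}|^2\langle\sigma_i\sigma_j\rangle^2=KN^{-2}\langle fQ_{1234}Q_{34}\rangle .$$
Next consider $|A\cup B|=h\ge3$ and $|A|=a$. Sum first over $B$ by (7), and then use $\sum_{|A|=a}|v_A|^2\le\langle|f||Q|^a\rangle/a!$. This gives
$$\sum|v_A|^2C_B^2\le\frac{2^a\big\langle|f|\,|Q_{12}|^a|Q_{34}|^{h-a}\big\rangle}{a!\,(h-a)!}\le\frac{2^aN^hR}{a!\,(h-a)!}.$$
After summing over $a$ and $h$, these terms contribute at most $KR$. Thus
$$I_2\le x\langle Q^k\rangle+KN^{-2}\langle|fQ_{1234}Q_{34}|\rangle+KR .\tag{15}$$

**Closing the recursion.** Fix $n$ and let $y_r=\max_{n'\le n}\|Q_{1\dots r}\|_{n',k}$. Removing one site changes an overlap by one. Symmetry among sites and the mean value theorem therefore give, for $1\le n'\le n$,
$$\|Q_{1\dots r}\|_{n',k}^k\le n'\,\mathbb E\big[\hat Z_{n'-1}^sI_r\big]+KN(1+y_r)^{k-2},$$
where $I_r$ refers to the addition of vertex $n'$. By (14), (9) and Hölder's inequality,
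$$(1-\gamma\mu_4)\,y_4^k\le KN^{1/2}y_4^{k-1}+KN(1+y_4)^{k-2}.$$
Hence $y_4\le K\sqrt N$ for every fixed even $k$. Inserting this bound and (9) into (15) gives
$$\tau_n\,y_2^k\le KN^{1/4}y_2^{k-1}+KN(1+y_2)^{k-2}.$$
Since $N^{1/4}\le(N\tau_n)^{1/2}$, it follows that
$$\|Q\|_{n,k}\le K(N/\tau_n)^{1/2}.\tag{16}$$

**Removing the weight.** By (11),
$$\mathbb E_t(1+\Delta)^{-1}=1+\mathbb E_t\frac{\Delta^2}{1+\Delta}\le\exp\big\{KN^{-2}\langle Q^2\rangle_{n-1}\big\}.$$
So $\hat Z_n^{-1}\exp\{-KN^{-2}\sum_{j<n}\langle Q^2\rangle_j\}$ is a supermartingale starting from $1$.

Take $m=24(k+1)$. Apply Markov's inequality to this supermartingale, and to (16) with exponent $2m$. Outside an event of probability $O(N^{-k})$, every $n\le N$ satisfies
$$-\log\hat Z_n\le(k+1)\log N+\frac K{N^2}\sum_{j<n}\langle Q^2\rangle_j,\qquad \hat Z_n^s\,\langle Q^2\rangle_n^m\le\big(N^{25/24}/\tau_n\big)^m .$$
Assume these inequalities, and suppose that $\hat Z_j^s\ge1/e$ for all $j<n$. Since $N\tau_j\ge N-j$, they give
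$$-\log\hat Z_n\le KN^{1/24}\log N\le1/s$$
for large $N$. By induction, $\hat Z_n^s\ge1/e$ for all $n\le N$. Therefore $\mathbb E\langle Q^k\rangle_n\le e\|Q\|_{n,k}^k+K$, and (16) proves (8). ∎

### 3.2 Accuracy of the $\ell$-loop approximation

We prove Theorem 1 by summing (6) over the stopping states. Fix the root $n$.

The last step is marked, and any preceding state has $\omega\le\ell-1/2$. By (4), the earlier marked steps discover at most $4\ell$ vertices. Plain steps preserve the number of open vertices, and each marked step after the first uses up one open vertex. So there are at most $4\ell$ open vertices at any time before the last step, and at most $4\ell$ marked steps after the first. In particular, $\nu\le4\ell$. Every maximal run of plain steps is followed by a marked step that closes a leg.

A *pattern* is the record of an exploration with the labels forgotten and the vertices numbered in order of discovery, ties being broken arbitrarily. It is specified by:

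- the run lengths $L_1,\dots,L_\nu\ge0$;
- the number $a$ of vertices discovered in the last step;
- one of a bounded number of further choices.

Moreover $|\bar F|\le a+K$. Permuting the labels of the last $a$ vertices does not change the state. Thus the sum over states is bounded by the sum over patterns and injective labellings, with a factor $1/a!$.

Select the first $k'=\min(k,7\ell+3)$ legs, where $k$ is again the number of legs. Then $|M|$ is bounded, so the constants in Lemma 1 are uniform. Put $L=\sum_iL_i$. The expectation of (6), summed over labellings, has three factors.

1. The edges of $F$ are independent of $G_S$. An ordinary edge of $\bar F$ contributes at most $K/N$. For a long edge, bound $(1-w_e)^{-K}$ using the first edge of its path. Each further edge of the path then contributes $p\mu_2=x$. The total is at most $(K/N)^{|\bar F|}x^L$.

2. Fix all labels except those of the selected legs. The graph $G_S$ is distributed as $G_{n-|U|}$. By Lemma 2 and (8), the sum over the selected legs contributes at most $K(N/\tau_n)^{k'/2}$ for each list in (6).

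3. The $L$ interior vertices of the paths have at most $n^L$ labellings. The remaining vertices, other than the root and the selected legs, have at most $N^{|V(\bar F)|-1-k'}$.

We have $|\bar F|-|V(\bar F)|=\chi$ and $nx=1-\tau_n$. Summing over the run lengths therefore leaves
$$\frac{K^{a+1}}{a!}\,B,\qquad B=N^{-1-\chi}\,(N\tau_n)^{-k'/2}\,\tau_n^{-\nu}.$$

If $k'=k$, then (4), $\omega\ge\ell$ and $N\tau_n^3\ge1$ give
$$B=N^{-1-\omega}\tau_n^{-\nu-k/2}\le\frac{(N\tau_n^3)^{-\omega}}{N\tau_n}\le\frac{(N\tau_n^3)^{-\ell}}{N\tau_n}.$$
Otherwise $k'=7\ell+3$. Then $\chi\ge-1$ and $\tau_n\ge N^{-1/3}$ give $B\le N^{(\nu-k')/3}\le N^{-\ell-1}$, so the same final bound holds.

The sum over $a$ converges. Since $\tau_n\ge\frac12(\tau+1-n/N)$ and $N\tau\ge1$, equation (5) yields
$$\mathbb E|\Phi-\Phi_\ell|\le\frac K{N^{\ell+1}}\sum_{n\le N}\tau_n^{-3\ell-1}\le K(N\tau^3)^{-\ell}.$$
This proves Theorem 1. ∎

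### 3.3 Finite-size corrections and the Ginzburg criterion

It remains to expand $\mathbb E\Phi_\ell$. In this Section, sums over $H$ run over isomorphism classes of diagrams, and $v$ is the number of vertices of $H$. Put i.i.d. couplings on all edges of $H$ and define
$$\mathcal W(H)=\frac{\gamma^{|H|}\,\mathbb EW(H)}{|\mathrm{Aut}\,H|},\qquad\pi_v(z)=\prod_{j=0}^{v-1}(1-jz)=\sum_i\pi_{v,i}z^i .$$
Counting the copies of $H$ gives the exact formula
$$\mathbb E\Phi_\ell=\sum_{c(H)\le\ell}N^{1-c(H)}\,\pi_v(1/N)\,\mathcal W(H).\tag{17}$$

A diagram with $c\ge2$ loops is a subdivision of its *kernel* $\Gamma$. This is a 2-connected multigraph without self-loops and with minimum degree at least three, so it has at most $3(c-1)$ edges. As in Lemma 1,
$$W(H)=\Big(\prod_{e\in\Gamma}\delta_e\Big)\log\hat Z(\Gamma),\qquad|W(H)|\le\prod_{e\in\Gamma}\frac{Kw_e^2}{(1-w_e)^K},\tag{18}$$
where $w_e$ is the product of the strengths along the path replacing $e$. After averaging and multiplying by $\gamma^L$, a path of length $L$ contributes at most $K\lambda^{L-1}$.

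A cycle of length $L$ has $2L$ automorphisms and weight $\frac12\log(1-w^2)$, where $w$ is the product of its strengths. Hence its $|\mathcal W|$ is at most $K\lambda^{L-1}/L$. Summing over lengths, we obtain for integers $c\ge1$ and $h\ge0$
$$\sum_{c(H)=c}v^{2h}\,|\mathcal W(H)|\le K\tau^{-3(c-1)-2h}\qquad\text{if }(c,h)\ne(1,0).\tag{19}$$
The sum also converges in the excluded case.

Since $|\pi_{v,i}|\le(v^2/2)^i$, the following series converges absolutely:
$$\varphi_k=\sum_{c(H)\le k+1}\pi_{v,\,k+1-c(H)}\ \mathcal W(H).\tag{20}$$
For $h\ge1$ we also have
$$\Big|\pi_v(1/N)-\sum_{i<h}\pi_{v,i}N^{-i}\Big|\le(h+1)\,(v^2/N)^h .$$
If $v^2\le N$, this follows by summing the geometric tail. If $v^2>N$, bound each term separately and use $0\le\pi_v(1/N)\le1$.

Apply this in (17) with $h=\ell+1-c$. By (19), the error from diagrams with $c$ loops is at most
$$KN^{-\ell}\tau^{-3(c-1)-2(\ell+1-c)}\le K(N\tau^3)^{-\ell}.$$
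Together with Theorem 1, this proves (2).

To display the first coefficients, let $X_L$ be a product of $L$ independent copies of $\tanh\beta J$. Then
$$\varphi_0=\sum_{L\ge3}\frac{\gamma^L}{2L}\,\mathbb E\log(1+X_L),$$
which gives the $1/N$ correction of [1]. A diagram with two loops consists of three paths with common endpoints. The $1/N^2$ term of $N^{-1}\mathbb E\log Z$ therefore has coefficient
$$\begin{aligned}\varphi_1={}&-\frac14\sum_{L\ge3}(L-1)\,\gamma^L\,\mathbb E\log(1+X_L)\\&+\frac1{12}\sum_{L_1,L_2,L_3}\gamma^{L_1+L_2+L_3}\,\mathbb E\log\frac{1+x_1x_2+x_2x_3+x_3x_1}{(1+x_1x_2)(1+x_2x_3)(1+x_3x_1)} .\end{aligned}$$
Here the $x_i$ are independent and distributed as $X_{L_i}$. The last sum runs over positive lengths of which at most one equals $1$.

We now prove (3). By (19), the terms of (20) with $c(H)\le k$ contribute $O(\tau^{1-3k})$. By (18), so do the diagrams with $k+1$ loops whose kernels have fewer than $3k$ edges. Only cubic kernels remain.

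Let $u(\Gamma)$ be the coefficient of $\prod_et_e^2$ in the Taylor series of $\log\hat Z(\Gamma)$. In (18), use
$$\delta_eg=\tfrac12w_e^2\,g''(0)+O\big(w_e^4\sup|g^{(4)}|\big).$$
The main term is $u(\Gamma)\prod_ew_e^2$, and the sum over the length of each path gives $\lambda/\tau$. A path carrying $w_e^4$ has a bounded sum over lengths, since $\gamma\mu_4$ stays away from $1$. The error terms therefore contribute $O(\tau^{1-3k})$.

Summing over subdivisions with weight $1/|\mathrm{Aut}\,H|$ is the same as summing, with weight $1/|\mathrm{Aut}\,\Gamma|$, over the length assignments that give a simple graph. Here automorphisms may permute parallel edges. Every excluded assignment has a path of length one, so these too contribute $O(\tau^{1-3k})$. This proves (3), with
$$\kappa_k=\sum_{\Gamma\text{ cubic kernel},\ |\Gamma|=3k}\frac{u(\Gamma)}{|\mathrm{Aut}\,\Gamma|}.$$

For $k=1$ the only kernel is the triple edge. It has $12$ automorphisms, and $\hat Z=1+t_1t_2+t_2t_3+t_3t_1$ gives $u=2$. Thus $\kappa_1=1/6$.

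For $k=2$ there are two kernels.

- The complete graph on four vertices has $24$ automorphisms. The monomial $\prod t_e^2$ arises from its four triangles with coefficient $-3!$, and from its three four-cycles with coefficient $2!$. So $u=-4$.

- The four-cycle with two opposite edges doubled has $16$ automorphisms. Let $t_1,t_2$ and $t_3,t_4$ belong to the doubled edges, and put $\theta_{ij}=(t_i+t_j)/(1+t_it_j)$. The part of $\log\hat Z$ that depends on $t_5,t_6$ is $\log(1+t_5t_6\theta_{12}\theta_{34})$. The coefficient of $t_1^2t_2^2$ in $\theta_{12}^2$ is $-4$, so $u=-\frac12(-4)^2=-8$.

Hence $\kappa_2=-\frac16-\frac12=-\frac23$. This completes the proof of Theorem 2. ∎

Suppose now that $\beta\uparrow\beta_c$ while $N\tau^3\to\infty$. Theorem 2, applied at order $\ell+1$, shows that the remainder in (2) equals $(\kappa_\ell+o(1))(N\tau^3)^{-\ell}$. The bound is therefore of the correct order at least for $\ell=1,2$. In this sense $N\tau^3\gg1$ is the Ginzburg criterion of the model, with the same scaling variable as for the SK model [10].

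A last remark concerns scope. The theorems establish the correspondence between loop order and powers of $1/N$ suggested in [1], for the zero-field spin glass free energy and the truncation $\Phi_\ell$. The recursive algorithm of [1], run on the whole graph, also produces terms with more than $\ell$ loops, which depend on its implementation. We have not estimated those terms or studied the convergence of that algorithm.
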